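# Minimax Rates Beyond the Information Bound in the Functional Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for the functional accelerated failure time model assumes that the error has a finite left endpoint and that its log-hazard is bounded there. The error density then has a jump, and we ask how accurately the coefficients can really be estimated. We assume that the functional covariate has bounded norm and that the slope has Hölder smoothness $\omega>1$. The whole slope function is shown to be estimable at rate $n^{-1/2}$ in the covariance norm, and the scalar coefficient faster than the semiparametric information bound permits. Up to logarithms, the minimax rate for the scalar coefficient is $n^{-(4\omega+3)/(4\omega+5)}$. It improves to $n^{-(2\omega+2)/(2\omega+3)}$ when the scalar and functional covariates are independent, but not when they are merely uncorrelated. The upper bounds allow an unknown error law and covariate-dependent censoring, and they impose no condition on the eigenvalues or the principal component scores.

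## 1. Introduction

Survival studies often record a curve $Z(\cdot)$ for each subject, together with a vector $X\in\mathbb R^p$. Liu, Su, Liu, Yin, and Zhao (2024) relate both to a transformed failure time through the functional accelerated failure time (FAFT) model
$$T=\alpha_0^\top X+\int_0^1\beta_0(s)Z(s)\,ds+\varepsilon, \tag{1}$$
with right censoring and an unknown error law. Their sieve estimator of an $\omega$-smooth slope has a rate guarantee of at best $n^{-\omega/(2\omega+1)}$. For $\alpha_0$ they obtain a $\sqrt n$ normal limit with covariance $I(\alpha_0)^{-1}$, which they identify as the efficiency bound.

Following Ding and Nan (2011), they take the log-hazard $g_0$ of $\varepsilon$ to be smooth on a compact interval whose left end $a_0$ is the infimum of the residuals. Hence $\varepsilon\ge a_0$, and the density of $\varepsilon$ jumps from $0$ to $e^{g_0(a_0)}$ at $a_0$. Such a model describes a guarantee time or a latency period. It is not regular, and the score calculation behind $I(\alpha_0)$ does not see the jump. This paper determines the optimal rates in this model.

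For finitely many covariates, a jump in the error density gives the rate $n^{-1}$ (Smith, 1994; Chernozhukov and Hong, 2004). Yi and Neykov (2024) treat growing dimension under uniform noise and conditions on the design. Nonparametric boundary regression is studied by Hall and Van Keilegom (2009) and by Jirak, Meister, and Reiß (2014). The closest work is Reiß and Selk (2017), who estimate linear functionals of an $s$-Hölder boundary on $[0,1]$, $s\le1$, at the optimal rate $n^{-(s+1/2)/(s+1)}$. They bound the boundary from above using neighbouring observations, and then count the observations below that bound.

Two obstacles arise in (1). First, an arbitrary design in a function space need not provide close neighbours, so the bound must come from the linear structure. Second, the optimal rate calls for bounds so tight that some of them fail, and the total failure must be controlled. To our knowledge, minimax rates for $\alpha_0$ under such errors were not known even without censoring. Our contributions are the following.

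(i) We estimate the slope at the rate $n^{-1/2}$, which is optimal over bounded designs. At every law with nonsingular $I(\alpha_0)$, both coefficients are estimated with error $o_p(n^{-1/2})$ (Theorem 1).

(ii) For an arbitrary design, we construct intervals for the individual failure thresholds and bound both their total length and their total failure to cover (Proposition 1).

(iii) We determine the minimax rate for $\alpha_0$ up to logarithms (Theorem 2).

(iv) We show that independence of $X$ and $Z$ changes the exponent (Theorem 3).

Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Estimation Method

Write $U=(X,Z)$, $\theta=(a,\alpha,\beta)$ and $m_\theta(U)=a+\alpha^\top X+\langle\beta,Z\rangle$, with the inner product of $L_2[0,1]$. With $m_0=m_{\theta_0}$, model (1) reads
$$T=m_0(U)+e,\qquad e=\varepsilon-a_0\ge0 .$$
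The error $e$ has hazard $\lambda$ and is independent of $(U,C)$, where $C$ is the censoring time. We observe independent copies of $(Y,\Delta,U)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. Let $\|\cdot\|_{(\omega)}$ be the Hölder norm of order $\omega$, and set
$$\Theta=\{\theta:\ |a|\le M,\ |\alpha|\le M,\ \|\beta\|_{(\omega)}\le M\}.$$
All minimizations below involve continuous criteria on compact sets, and we take measurable minimizers.

**The pilot estimator.** No failure precedes its threshold $m_0(U_i)$, so $\theta_0$ belongs to
$$\mathcal S=\{\theta\in\Theta:\ m_\theta(U_i)\le Y_i\text{ whenever }\Delta_i=1\}.$$
Define
$$\tilde\theta\in\arg\min_{\theta\in\mathcal S}Q(\theta),\qquad Q(\theta)=\max_{\theta'\in\mathcal S}\sum_{i=1}^n\{m_{\theta'}(U_i)-m_\theta(U_i)\}_+^2 .$$

The other estimators are described for four independent subsamples of size $n$, which affects only constants. Put $\ell=\lceil\log n\rceil$. Compute $\tilde\theta$ from the first subsample. In the others, form the residuals $R_i=Y_i-m_{\tilde\theta}(U_i)$. Their failure thresholds are $\mu_i=\mu(U_i)$, where $\mu=m_0-m_{\tilde\theta}$.

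**Pseudo-responses.** On the second subsample, with $h=n^{-1/3}$, let $\hat\lambda$ be the ratio
$$\frac{\sum_i\Delta_i1\{h<R_i\le2h\}}{\sum_i\{(R_i-h)_+\wedge h\}}$$
truncated to $[1/M,M]$, with $0/0=1$. Let $[x]_{c,\sigma}$ be the point of the window $[c-\sigma,c+\sigma]$ nearest to $x$, and define
$$\Psi_i(c,\sigma)=[R_i]_{c,\sigma}-\hat\lambda^{-1}\Delta_i1\{|R_i-c|\le\sigma\}.$$
This is a censored, two-sided version of the statistic in equation (2.3) of Reiß and Selk (2017). For a subject at risk at $c-\sigma$, its mean is close to $[\mu_i]_{c,\sigma}$ and its variance is $O(\sigma)$.

**Shrinking the windows.** Let $\phi_1,\phi_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. On the third subsample, set
$$V_i=\big(1,\ X_i,\ \{(j\wedge n)^{-\omega}\langle Z_i,\phi_j\rangle\}_{j\ge1}\big).$$
All matrices act on the span of $V_1,\dots,V_n$, and $\|v\|_S^2=v^\top Sv$.

> **Algorithm 1.** The input is $k\in[1,n^{2/3}]$. Put $k_t=n^{2/3}\ell^{1-t}$ and $\rho_t=n^2k_t^{-2\omega-2}$. Let $t^*$ be the last $t$ with $k_t\ge k$.
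>
> **Step 1.** Draw independent labels $L_i$ uniformly from $\{1,\dots,\ell\}$. Set $S_0=\mathrm{Id}+\sum_iV_iV_i^\top$ and
> $$c_{1i}=0,\qquad \sigma_{1i}=\ell\big(\|V_i\|_{S_0^{-1}}+n^{-1/3}\big),\qquad A=\{i:\sigma_{1i}\le\ell^{-3}\}.$$
> Repeat Steps 2 and 3 for $t=1,\dots,t^*-1$.
>
> **Step 2.** With $\mathcal I_t=\{i\in A:L_i=t,\ R_i\ge c_{ti}-\sigma_{ti}\}$, compute
> $$S_t=S_0+\rho_t\mathrm{Id}+\sum_{i\in A}\frac{V_iV_i^\top}{\sigma_{ti}},\qquad \hat S_t=S_0+\rho_t\mathrm{Id}+\sum_{i\in\mathcal I_t}\frac{V_iV_i^\top}{\sigma_{ti}},$$
> $$\hat\vartheta_t=\hat S_t^{-1}\sum_{i\in\mathcal I_t}\frac{V_i\Psi_i(c_{ti},\sigma_{ti})}{\sigma_{ti}},\qquad r_{ti}=\ell^3\|V_i\|_{S_t^{-1}} .$$
>
> **Step 3.** For $i\in A$, leave the window unchanged if $r_{ti}>\sigma_{ti}$. Otherwise set
> $$c_{t+1,i}=[\hat\vartheta_t^\top V_i]_{0,\sigma_{1i}},\qquad \sigma_{t+1,i}=\max(r_{ti},\sigma_{ti}/\ell).$$
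>
> **Output.** The windows $(c_i,\sigma_i)=(c_{t^*i},\sigma_{t^*i})$, $i\in A$.

The recursion for the widths is a damped and regularized form of the iteration for $\ell_1$ Lewis weights (Cohen and Peng, 2015). The penalty $\rho_t$ is allowed to grow beyond the level at which coverage is guaranteed.

**The estimator $\hat\alpha$.** Run Algorithm 1 with $k=n^{4/(4\omega+5)}$, and let
$$\mathcal I^*=\{i\in A:L_i=t^*,\ R_i\ge c_i-2\sigma_i\}.$$
For each $j\le p$, choose weights with $|w_i|\le\ell^2/n$ that minimize
$$\max_{\theta\in2\Theta}\Big|\alpha_j-\sum_{i\in\mathcal I^*}w_im_\theta(U_i)\Big|. \tag{2}$$
Set $\hat\alpha_j=\tilde\alpha_j+\sum_{i\in\mathcal I^*}w_i\Psi_i(c_i,2\sigma_i)$. Balancing weights of this kind are used in regular problems by Hirshberg and Wager (2021).

**The estimator $\check\alpha$ for independent covariates.** Run Algorithm 1 with $k=n^{2/(2\omega+3)}$. On the third subsample, let $\bar\theta$ minimize
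$$\sum_{i\in A}|m_{\theta-\tilde\theta}(U_i)-c_i|\quad\text{over }\theta\in\Theta\text{ with }\sum_im_{\theta-\tilde\theta}(U_i)^2\le\ell .$$
Divide the fourth subsample into $\ell$ batches of size $\lfloor n/\ell\rfloor$, put $\sigma=\ell^{12}k/n$, and start from $\alpha=\bar\alpha$. In each batch, compute $\Psi_i(0,\sigma)$ from the residuals $Y_i-m_{(\bar a,\alpha,\bar\beta)}(U_i)$. Regress these values on $(1,X_i)$ by least squares and add the fitted slope to $\alpha$. The final value is $\check\alpha$.

## 3. Theoretical Results

Fix $\omega>1$, $M\ge\max(2,p)$, $\tau\in(0,1]$ and $\delta\in(0,1/3]$. We use the following conditions.

**(C1)** $\theta_0\in\Theta$.

**(C2)** $|X|\le M$ and $\|Z\|_{L_2}\le M$ almost surely.

**(C3)** On $[0,\tau]$, the law of $e$ is absolutely continuous, $1/M\le\lambda(t)\le M$, and $|\lambda(t)-\lambda(0)|\le Mt$.

**(C4)** $P\{Y>m_0(U)+\tau\mid U\}\ge\delta$, and $P\{m_0(U)-s\le C<m_0(U)\mid U\}\le Ms$ for all $s>0$.

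**(C5)** $E|a+\alpha^\top X+\langle\beta,Z\rangle|\ge|\alpha|/M$ for all $a\in\mathbb R$, $\alpha\in\mathbb R^p$ and $\beta\in L_2[0,1]$.

Every law satisfying Conditions (A1)–(A4) of Liu et al. (2024) with $\omega>1$ satisfies (C1)–(C4) for suitable constants. Their definition of $a_0$ also gives $C\ge m_0(U)$, whereas (C4) permits earlier censoring.

Condition (C5) separates $X$ from the linear span of $(1,Z)$. It holds for large $M$ if $E\operatorname{Var}(X\mid Z)$ is nonsingular. It also holds if $X$ and $Z$ are uncorrelated and $\operatorname{Var}X$ is nonsingular. To see this, multiply $m_\theta(U)$ by the bounded vector $X-E(X\mid Z)$ or $X-EX$ and take expectations.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C4), and $\mathcal P_1$ the subclass satisfying (C5). Let $\mathcal P_2\subset\mathcal P_1$ consist of the laws under which $X$ and $Z$ are independent and $C\ge m_0(U)$. Write $\|\beta\|_C^2=\operatorname{Var}\langle\beta,Z\rangle$, and let $Pf$ denote integration over a new $U$. Constants denoted by $K$ or hidden in $\lesssim$ depend only on $(p,\omega,M,\tau,\delta)$ and, in lower bounds, on the chosen error density. "With high probability" means with probability tending to one uniformly over the class.

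**Theorem 1.**

(i) $\sup_{\mathcal P}E\,P(m_{\tilde\theta}-m_0)^2\lesssim1/n$.

(ii) At each fixed law in $\mathcal P$, $P(m_{\tilde\theta}-m_0)^2=o_p(1/n)$. Suppose also that $Pm_\theta^2\ge c|\alpha|^2$ for some $c>0$ and all $\theta\in2\Theta$. Then
$$|\tilde\alpha-\alpha_0|+\|\tilde\beta-\beta_0\|_C=o_p(n^{-1/2}).$$
The additional condition holds in the setting of Liu et al. whenever $I(\alpha_0)$ is nonsingular.

(iii) For each $n\ge2$, there are two laws in $\mathcal P$ with a common design satisfying $Pm_\theta^2\ge|\alpha|^2/4$ and with the following property. Every estimator of $\alpha_0$ has error at least $n^{-1/2}/2$ with probability at least $1/8$ under one of them. The same holds for $\beta_0$ in $\|\cdot\|_C$.

**Remark 1.** Part (ii) applies at every law with nonsingular information, so it is not superefficiency on an exceptional set. Under these conditions $I(\alpha_0)^{-1}$ is not a lower bound. Part (iii) shows that a uniform improvement on $n^{-1/2}$ is impossible if the $L_1$ norm in (C5) is replaced by the $L_2$ norm.

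The next result is the main tool for the faster rates.

**Proposition 1.** Under (C1)–(C4), with high probability the output of Algorithm 1 satisfies
$$n-|A|\lesssim\ell^{12},\qquad \sum_{i\in A}\sigma_i\lesssim\ell^{11}k,\qquad \sum_{i\in A}\frac{(|c_i-\mu_i|-\sigma_i)_+^2}{\sigma_i}\le n^2k^{-2\omega-2}.$$

Apart from logarithms, these windows give $\hat\alpha$ a standard deviation $\sqrt k/n$ and a bias $nk^{-2\omega-2}$. Our choice of $k$ balances the two, and the resulting exponent cannot be improved.

**Theorem 2.** Let $r_n=n^{-(4\omega+3)/(4\omega+5)}$.

(i) $\sup_{\mathcal P_1}P\{|\hat\alpha-\alpha_0|>(\log n)^{10}r_n\}\to0$.

(ii) For some $c>0$ and all large $n$,
$$\inf_{\alpha^*}\sup_{\mathcal P_1}P\{|\alpha^*-\alpha_0|\ge cr_n\}\ge1/3,$$
where the infimum is over all estimators. The bound already holds without censoring and with a known design satisfying $E(Z\mid X)=0$. The error density may be any known density that is allowed by (C3)–(C4) and has a Lipschitz logarithm on $[0,\infty)$.

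(iii) If $r_n$ is replaced by $r_n/\log n$ in (ii), one design serves for all $n$.

**Theorem 3.** All three assertions of Theorem 2 hold with $\mathcal P_2$, $\check\alpha$ and $r_n=n^{-(2\omega+2)/(2\omega+3)}$ in place of $\mathcal P_1$, $\hat\alpha$ and the previous $r_n$.

**Remark 2.** Take the design of Theorem 2(iii) and make $X$ and $Z$ independent while keeping their marginal laws. Every mean and covariance is unchanged, yet the optimal error falls by a power of $n$. Thus the covariance structure does not determine the rate. Even under independence, an unknown functional slope rules out the rate $n^{-1}$ of the scalar model.

## 4. Concluding Remarks

With a finite left endpoint and a positive hazard there, the early failures determine the attainable accuracy in the FAFT model. The rates in Theorems 2 and 3 have the form $n^{-(s+1/2)/(s+1)}$, with $s=\omega+1/4$ for general designs and $s=\omega+1/2$ under independence.

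The results do not apply to errors with smooth densities on the whole line, such as those simulated by Liu et al. (2024). Our estimators use $\omega$ and $M$, and their tuning is chosen for the proofs rather than for moderate samples. The exact logarithmic factors, adaptation to $\omega$, and limit distributions remain open.

## Appendix A. Proofs of Theorems

### A.1 Lemmas

We take $n$ large wherever needed. Let $\mathcal D=\{m_\theta:\theta\in2\Theta\}$, viewed as functions on the set in (C2). This class is bounded by $s_0=2M+4M^2$ and is compact in the supremum norm. Put $s_j=2^{-j}s_0$ for $j\ge1$.

**Lemma 1.** The following bounds hold for nonnegative variables $W_j,W_j'$ with $EW_j+EW_j'\lesssim2^{j/\omega}$. In particular, $E\sum_js_j(W_j+W_j')\lesssim1$.

(i) Let $(U_i,\zeta_i)$ be i.i.d., with $\zeta_i\in\{0,1\}$ and $P(\zeta_i=1\mid U_i)\ge\pi_0$. For all $f\in\mathcal D$ and $q\in\{1,2\}$,
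$$n\pi_0P|f|^q\lesssim\sum_i\zeta_i|f(U_i)|^q+\sum_{j:\,s_j<\|f\|_{L_\infty(P)}}s_j^qW_j .$$

(ii) For all $f=m_\theta-m_0$ with $\theta\in\mathcal S$,
$$\sum_if(U_i)_+^2\lesssim\sum_{j:\,s_j<\max_if(U_i)}s_jW_j'.$$

**Lemma 2.** Given a first subsample for which $P\mu^2\le\ell/n$, we have $|\hat\lambda-\lambda(0)|\lesssim\ell n^{-1/3}$ with high probability.

**Lemma 3.** Let $R$ be the residual from a fixed fit, and let $\mu$ be its threshold. Fix $\hat\lambda\in[1/M,M]$. Suppose that $|c-\mu|+\sigma\le\eta\le\tau$ and $|\hat\lambda-\lambda(0)|\lesssim\eta$. Given $U$ and $R\ge c-\sigma$, the variable $\Psi=\Psi(c,\sigma)$ satisfies
$$|E\Psi-[\mu]_{c,\sigma}|\lesssim\sigma\eta,\qquad E(\Psi-c)^2\lesssim\sigma,\qquad|\Psi-c|\lesssim1 .$$
If $C\ge m_0(U)$ almost surely, the same bounds hold given $U$ alone.

**Lemma 4.** There is a vector $\vartheta$ with $\mu_i=\vartheta^\top V_i$ for all $i$ and $\|\vartheta\|^2\lesssim\ell$. The widths in Algorithm 1 depend only on the covariates. For $t\le t^*$ and $i\in A$, they satisfy
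$$\sum_{j=1}^n\sigma_{1j}^3\lesssim\ell^3,\qquad\|V_i\|_{S_t^{-1}}\le\sigma_{ti},\qquad\sum_{j\in A}\sigma_{tj}\lesssim\ell^{10}k_t .$$

**Lemma 5.** There is an orthonormal system $\{\psi_{kj}:k=2,4,8,\dots;\ j\le k\}$ in $L_2[0,1]$ with the following property. For each $k$ and $b\in\mathbb R^k$, some function $\beta_b$ satisfies
$$\langle\beta_b,\psi_{kj}\rangle=b_j,\qquad\langle\beta_b,\psi_{k'j}\rangle=0\quad(k'\ne k),\qquad\|\beta_b\|_{(\omega)}\lesssim k^\omega|b| .$$

### A.2 Proof of Theorem 1

(i) Put $\tilde f=m_{\tilde\theta}-m_0$. Both $\theta_0$ and $\tilde\theta$ lie in $\mathcal S$. Treating the positive and negative parts separately gives
$$\sum_i\tilde f(U_i)^2\le Q(\theta_0)+Q(\tilde\theta)\le2Q(\theta_0). \tag{3}$$
By Lemma 1(ii), $EQ(\theta_0)\lesssim1$. Now apply Lemma 1(i) with $\zeta_i=1$ and $q=2$.

(ii) Fix the law. If $f_n\in\mathcal D$ and $P(f_n)_+^2\to0$, then $(f_n)_+\to0$ uniformly on the support of $U$. Indeed, $\mathcal D$ is compact, and every uniform limit point of $(f_n)$ is continuous and nonpositive on that support.

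Compactness also gives a uniform law of large numbers for $\{f_+^2:f\in\mathcal D\}$. Since $Q(\theta_0)=O_p(1)$, we obtain $\sup_{\mathcal S}P(m_\theta-m_0)_+^2=o_p(1)$. Hence
$$\sup_{\theta\in\mathcal S}\max_i(m_\theta-m_0)(U_i)=o_p(1).$$
Similarly, part (i) gives $\|\tilde f\|_{L_\infty(P)}=o_p(1)$.

For any fixed $j_0$, the relevant sums in Lemma 1 therefore involve only $j>j_0$, with probability tending to one. These tails have expectation $O(2^{-j_0(1-1/\omega)})$. Thus $Q(\theta_0)=o_p(1)$, and (3) with Lemma 1(i) gives $nP\tilde f^2=o_p(1)$. The claim about the coefficients follows from the additional condition and from $\|\beta\|_C\le(Pm_\theta^2)^{1/2}+M|\alpha|$.

In the setting of Liu et al., put $r=Y-\alpha_0^\top X-\langle\beta_0,Z\rangle$. Their Proposition 1 defines the information by
$$\alpha^\top I(\alpha_0)\alpha=\inf_{b,\phi}E\big[\Delta\{\dot g_0(r)(\alpha^\top X-\langle b,Z\rangle)+\phi(r)\}^2\big],$$
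with failures counted on the interval that carries $g_0$. Taking $b=-\beta$ and $\phi=a\dot g_0$ bounds this by $\|\dot g_0\|_\infty^2Pm_\theta^2$. Nonsingularity of $I(\alpha_0)$ therefore implies the additional condition.

(iii) Use standard exponential errors without censoring, and let $X$ have independent fair signs as coordinates. With probability $1-1/n$, let $Z$ be the constant function $X_1/\sqrt n$. Otherwise let it be an independent constant fair sign. With $b=\int\beta$,
$$E(\alpha_1X_1+\langle\beta,Z\rangle)^2\ge\tfrac12(\alpha_1+b/\sqrt n)^2+b^2/n\ge\alpha_1^2/4 .$$
It follows that $Pm_\theta^2\ge|\alpha|^2/4$.

Compare $\theta=0$ with the parameter having $\alpha_1=n^{-1/2}$, $\beta\equiv-1$ and all other components zero. They differ by at least $n^{-1/2}$ in each of the two norms. They produce the same sample with probability at least $(1-1/n)^n\ge1/4$, so the two error probabilities sum to at least $1/4$. ∎

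### A.3 Proof of Proposition 1

The first two bounds follow from Lemma 4, since $n-|A|\le\ell^9\sum_i\sigma_{1i}^3$ and $k_{t^*}<\ell k$.

For the third, condition on the first two subsamples and on the covariates of the third. By Theorem 1(i), Markov's inequality and Lemma 2, we may assume that
$$\sum_i\mu_i^2\le\ell,\qquad|\hat\lambda-\lambda(0)|\lesssim\ell n^{-1/3}. \tag{4}$$
Then $\|\vartheta\|_{S_0}^2\lesssim\ell$, so $|\mu_i|\le\sigma_{1i}$. By construction, $|c_{ti}|\le\sigma_{1i}$ and $\sigma_{ti}\le\sigma_{1i}$. Put
$$d_{ti}=(|c_{ti}-\mu_i|-\sigma_{ti})_+,\qquad D_t=\sum_{i\in A}d_{ti}^2/\sigma_{ti}.$$
We have $D_1=0$ and will show that $D_t\le\rho_t$ for all $t\le t^*$. Note that $t^*\le\ell$.

*Step 1: the sampled matrices.* The indicators
$$\zeta_{ti}=1\{L_i=t,\ Y_i>m_0(U_i)+\tau\}$$
are independent over $i$ and have means at least $\delta/\ell$. If $i\in A$ and $\zeta_{ti}=1$, then $i\in\mathcal I_t$, because $c_{ti}\le\mu_i+2\ell^{-3}$. Thus
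$$\hat S_t\succeq S_0+\rho_t\mathrm{Id}+\sum_{i\in A}\zeta_{ti}V_iV_i^\top/\sigma_{ti}.$$

Conjugate the right side by $S_t^{-1/2}$ and split its deterministic part into $\ell^3$ equal terms. By Lemma 4, every summand then has norm at most $\ell^{-3}$. The expectation of the sum is at least $(\delta/\ell)\mathrm{Id}$.

We use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $b$ and expected sum at least $u\,\mathrm{Id}$. Then their sum is at least $(u/2)\mathrm{Id}$, except with probability $de^{-u/(8b)}$. Hence, except with probability $ne^{-\delta\ell^2/8}$,
$$\hat S_t\succeq\frac{\delta}{2\ell}S_t. \tag{5}$$

*Step 2: noise and bias.* Condition further on the labels, on the responses with labels below $t$, and on $\mathcal I_t$. This determines the current windows and $\hat S_t$. Suppose that (5) holds. Lemma 3 with $\eta=3\sigma_{1j}$ gives, for $j\in\mathcal I_t$,
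$$\Psi_j(c_{tj},\sigma_{tj})=\mu_j+b_j+\xi_j,\qquad|b_j|\le d_{tj}+K\sigma_{tj}\sigma_{1j}.$$
Here the $\xi_j$ are independent, centred and bounded by $K$, with variances at most $K\sigma_{tj}$. Therefore
$$\hat\vartheta_t-\vartheta=\hat S_t^{-1}\sum_{j\in\mathcal I_t}\frac{V_j\xi_j}{\sigma_{tj}}+B_t,\qquad B_t=\hat S_t^{-1}\Big\{\sum_{j\in\mathcal I_t}\frac{V_jb_j}{\sigma_{tj}}-(S_0+\rho_t\mathrm{Id})\vartheta\Big\}.$$

Let $u_{ij}=V_i^\top\hat S_t^{-1}V_j/\sigma_{tj}$. By (5) and Lemma 4,
$$|u_{ij}|\lesssim\ell\|V_i\|_{S_t^{-1}},\qquad\sum_{j\in\mathcal I_t}u_{ij}^2\sigma_{tj}\le\|V_i\|_{\hat S_t^{-1}}^2\lesssim\ell\|V_i\|_{S_t^{-1}}^2 .$$
Bernstein's inequality yields, except with probability $2n^{-3}$,
$$\Big|\sum_{j\in\mathcal I_t}u_{ij}\xi_j\Big|\le K\ell^2\|V_i\|_{S_t^{-1}}\le r_{ti}/2. \tag{6}$$
With high probability, (5) and (6) thus hold for all $i\in A$ and all $t<t^*$.

For every vector $x$, the Cauchy–Schwarz inequality gives
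$$|x^\top\hat S_tB_t|\le\|x\|_{\hat S_t}\Big(\sum_{j\in\mathcal I_t}b_j^2/\sigma_{tj}+\|\vartheta\|_{S_0}^2+\rho_t\|\vartheta\|^2\Big)^{1/2}.$$
Take $x=B_t$, and use (5) together with $\sum_j\sigma_{tj}\sigma_{1j}^2\lesssim\ell^3$. This gives
$$\|B_t\|_{S_t}^2\lesssim\ell\,(D_t+\ell^3+\ell\rho_t). \tag{7}$$

*Step 3: induction.* Truncating a centre to $[-\sigma_{1i},\sigma_{1i}]$ does not increase its distance from $\mu_i$. By (6), each updated window therefore satisfies
$$d_{t+1,i}\le(|B_t^\top V_i|-r_{ti}/2)_+. \tag{8}$$
The other windows keep their contributions to $D_t$.

If $D_t=0$ and $\rho_t\le\ell^2$, then (7) gives $|B_t^\top V_i|\le K\ell^2\|V_i\|_{S_t^{-1}}\le r_{ti}/2$, so $D_{t+1}=0$. Since $\rho_t$ increases, $D_t$ vanishes up to and including the first stage with $\rho_t>\ell^2$.

From that stage on, suppose that $D_t\le\rho_t$. By (7), (8) and $\sigma_{t+1,i}\ge\sigma_{ti}/\ell$,
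$$D_{t+1}\le D_t+\ell\|B_t\|_{S_t}^2\le K\ell^3\rho_t\le\ell^{2\omega+2}\rho_t=\rho_{t+1}.$$
The constant $K$ does not depend on $t$. Hence $D_{t^*}\le\rho_{t^*}\le n^2k^{-2\omega-2}$. ∎

### A.4 Proof of Theorem 2

(i) We first bound the minimum of (2). Apply Lemma 1(i) with $q=1$, $\zeta_i=\zeta_{t^*i}$ and $\pi_0=\delta/\ell$. Under (4), every $i\in A$ with $\zeta_i=1$ lies in $\mathcal I^*$, and only $O(\ell^{12})$ indices lie outside $A$. By (C5), with high probability,
$$|\alpha_j|\le MP|m_\theta|\le\frac{K\ell}{n}\sum_{i\in\mathcal I^*}|m_\theta(U_i)|+\frac{K\ell^{13}}n\qquad\text{for all }\theta\in2\Theta .$$
The set $2\Theta$ is compact, convex and symmetric. By the minimax theorem, the minimum of (2) equals
$$\max_{\theta\in2\Theta}\Big\{\alpha_j-\frac{\ell^2}n\sum_{i\in\mathcal I^*}|m_\theta(U_i)|\Big\}\lesssim\frac{\ell^{13}}n .$$
Since $\theta_0-\tilde\theta\in2\Theta$, it follows that
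$$\hat\alpha_j-\alpha_{0j}=\sum_{i\in\mathcal I^*}w_i\{\Psi_i(c_i,2\sigma_i)-\mu_i\}+O(\ell^{13}/n). \tag{9}$$

Condition as in Step 2 of Section A.3, with $t=t^*$ and $\mathcal I^*$ in place of $\mathcal I_t$. The weights are then fixed and the summands in (9) are independent. Put $d_i=d_{t^*i}$. The distance from $\mu_i$ to the doubled window is $(d_i-\sigma_i)_+\le d_i^2/\sigma_i$.

Apply Lemma 3 with $\eta=4\sigma_{1i}$. The conditional mean of the sum in (9) is at most, in absolute value,
$$\frac{\ell^2}n\Big\{D_{t^*}+K\sum_{i\in A}\sigma_i\sigma_{1i}\Big\}\le\frac{\ell^2}n\Big\{n^2k^{-2\omega-2}+K\Big(\sum_{i\in A}\sigma_i\sum_{i\in A}\sigma_{1i}^3\Big)^{1/2}\Big\}\lesssim\frac{\ell^9\sqrt k}n .$$
The last step uses Proposition 1, Lemma 4 and the identity $n^2k^{-2\omega-2}=\sqrt k$. The conditional variance is $O(\ell^{15}k/n^2)$. Since $\sqrt k/n=r_n$, Chebyshev's inequality proves (i).

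(ii) We use a sparse mixture of the kind used for boundary testing by Reiß and Wahl (2019). Let $k$ be the largest power of two with $k^{\omega+5/4}\le c_1n$, where $c_1$ is small, and put $h=k/n$. Define
$$z_{kj}=\psi_{kj}-k^{-1}\sum_{j'}\psi_{kj'}.$$
Let $X$ have independent fair signs as coordinates, let $J$ be independent and uniform on $\{1,\dots,k\}$, and set
$$Z=1\{X_1=1\}\,z_{kJ}.$$
Then $E(Z\mid X)=0$ and $\alpha_j=E\{X_jm_\theta(U)\}$, so (C2) and (C5) hold.

For $b\in\mathbb R^k$ with average $\bar b$, take $a=\alpha_1=\bar b/2$ and $\beta=\beta_b$, with the other coordinates of $\alpha$ zero. Then
$$m_\theta(U)=1\{X_1=1\}\,b_J .$$
Let $b_j=hu_j$, where the $u_j$ are independent Bernoulli variables with mean $\epsilon/\sqrt k$ and $\epsilon\le1/2$ is fixed. With probability tending to one, $\epsilon\sqrt k/2\le\sum_ju_j\le\sqrt k$. On this event,
$$\|\beta_b\|_{(\omega)}\lesssim k^{\omega+5/4}/n\le c_1,\qquad\alpha_1\ge\epsilon\sqrt k/(4n).$$
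In particular, $\theta\in\Theta$ for small $c_1$.

Let $f_e$ be the error density. Because $\log f_e$ is Lipschitz,
$$\chi:=\int_h^\infty\frac{f_e(y-h)^2}{f_e(y)}\,dy-1\le e^{Kh}-1\lesssim h .$$
Let $\Lambda$ be the likelihood ratio of the mixture against $\theta=0$, and let $u'$ be an independent copy of $u$. Then
$$E_0\Lambda^2=E\Big(1+\frac{\chi}{2k}\sum_ju_ju_j'\Big)^n\le E\exp\Big(K\sum_ju_ju_j'\Big)\le\exp(\epsilon^2e^K).$$
For small $\epsilon$, the total variation distance is at most $1/4$. Restricting the prior to the event above changes it by $o(1)$. The two error probabilities of any test therefore sum to at least $3/4-o(1)$. Since $\sqrt k/n\asymp r_n$, this proves (ii).

(iii) Use the fixed design
$$Z=1\{X_1=1\}\sum_{r\ge1}r^{-1}z_{2^r,J_r},$$
with independent uniform indices $J_r$. Then $\|Z\|_{L_2}^2\le\pi^2/6$ and $E(Z\mid X)=0$. For $k=2^r$, replace $\beta_b$ by $r\beta_b$, which is orthogonal to all other levels. Take the largest such $k$ with $rk^{\omega+5/4}\le c_1n$. The argument for (ii) is unchanged, and now $\sqrt k/n\gtrsim r_n/\log n$. ∎

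### A.5 Proof of Theorem 3

(i) Here $n^2k^{-2\omega-2}=k$. Proposition 1 and the Cauchy–Schwarz inequality give $\sum_A|c_i-\mu_i|\lesssim\ell^{11}k$. By (4), $\theta_0$ is admissible in the definition of $\bar\theta$. Hence $f=m_0-m_{\bar\theta}$ satisfies
$$\sum_i|f(U_i)|\lesssim\ell^{11}k,\qquad\sum_if(U_i)^2\le4\ell .$$
By Lemma 1(i), $P|f|\lesssim\sigma/\ell$ and $Pf^2\lesssim\ell/n$ with high probability.

Put $H(Z)=a_0-\bar a+\langle\beta_0-\bar\beta,Z\rangle$. Using (C5) and $\sigma\le n^{-1/2}$, we obtain
$$|\alpha_0-\bar\alpha|\lesssim\sigma/\ell,\qquad P|H|\lesssim\sigma/\ell,\qquad PH^2\lesssim\ell/n. \tag{10}$$

Consider one batch, conditionally on all earlier data. Suppose that the current error $d=\alpha_0-\alpha$ satisfies $M|d|\le\sigma/2$, as it does initially. The residual threshold is now $\mu=d^\top X+H(Z)$.

Where $|\mu|\le\tau/2$, apply the last assertion of Lemma 3 with $\eta=|\mu|+\ell n^{-1/3}$. The event $|\mu|>\tau/2$ has probability $O(\ell/n)$, and $\Psi=\Psi(0,\sigma)$ is bounded. Thus
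$$E\big|E(\Psi\mid U)-[\mu]_{0,\sigma}\big|\lesssim\sigma\ell n^{-1/3}+\ell/n\lesssim\sqrt{\sigma/n},\qquad E\Psi^2\lesssim\sigma .$$

Let $G(x)=E[x+H(Z)]_{0,\sigma}$. For $|x|\le\sigma/2$, (10) gives
$$|G(x)-G(0)-x|\le|x|\,P(|H|\ge\sigma/2)\lesssim|x|/\ell .$$
Independence of $X$ and $Z$ gives $E([\mu]_{0,\sigma}\mid X)=G(d^\top X)$. Consequently,
$$\operatorname{Cov}(X,\Psi)=\operatorname{Var}(X)\,d+O\big(|d|/\ell+\sqrt{\sigma/n}\big).$$
Also $\operatorname{Var}X\succeq M^{-2}\mathrm{Id}$ by (C5).

By Chebyshev's inequality, the following bounds hold except with probability $O(\ell^{-2})$. The batch means of $\Psi$ and $X\Psi$ are within $\ell^{3/2}\sqrt{\sigma/n}$ of their expectations. Those of $X$ and $XX^\top$ are within $\ell^{3/2}/\sqrt n$ of theirs. The updated error $d'$ then satisfies
$$|d'|\le K|d|/\ell+K\ell^{3/2}\sqrt{\sigma/n}.$$
This preserves $M|d|\le\sigma/2$. After $\ell$ batches, with high probability, the error is $O(\ell^{15/2}\sqrt k/n)$. Since $\sqrt k/n=r_n$, part (i) follows.

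(ii) Let $k$ be the largest power of two with $k^{\omega+3/2}\le c_1n$, and put $h=k/n$. Take $X$ and $J$ as in Section A.4, but set $Z=z_{kJ}$. Draw the $b_j$ independently from the density $\pi_h(w)=h^{-1}\cos^2(\pi w/2h)$ on $[-h,h]$. Put $a=\bar b$, $\alpha=(t,0,\dots,0)$ and $\beta=\beta_b$. For small $c_1$ and $|t|\le1$, this parameter lies in $\Theta$, and $m_\theta(U)=b_J+tX_1$.

Given the covariates, the cells $\{i:J_i=j\}$ are independent under the mixture. Consider a cell with $n_j\ge1$ responses $y_i$ and signs $x_i=X_{i1}$, and let $s$ be its smallest error. The joint density of $(y,s)$ is
$$q_t(y,s)=\pi_h(w)\prod_if_e(y_i-tx_i-w),\qquad w=\min_i(y_i-tx_i)-s,\quad s>0 .$$
All arguments of $f_e$ are positive, and $w$ is 1-Lipschitz in $t$. Hence $\sqrt{q_t}$ is locally Lipschitz in $t$, with
$$|\partial_t\sqrt{q_t}|\le|(\sqrt{\pi_h})'(w)|\prod_if_e(y_i-tx_i-w)^{1/2}+Kn_j\sqrt{q_t}.$$
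The right side has $L_2$ norm $O(h^{-1}+n_j)$. Integrating over $t$ gives
$$\|\sqrt{q_t}-\sqrt{q_0}\|_2^2\lesssim t^2(h^{-2}+n_j^2).$$

Removing $s$ cannot increase the Hellinger distance. Sum over the cells and use $En_j^2\le2h^{-2}$. The squared Hellinger distance between the two mixtures is then $O(t^2k/h^2)$. For $t=\epsilon\sqrt k/n\asymp r_n$ with small $\epsilon$, their total variation distance is at most $1/4$. This proves (ii).

(iii) Use $Z=\sum_rr^{-1}z_{2^r,J_r}$ and argue as in part (iii) of Section A.4. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

A Hölder ball of order $\omega$ on $[0,1]$ has supremum-norm entropy $O(s^{-1/\omega})$ at radius $s$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\mathcal D$ has an $(s_j/4)$-net $\mathcal N_j$ with $\log(2|\mathcal N_j|)\lesssim2^{j/\omega}$.

(i) For $f'\in\mathcal N_j$, let $N(f')=\sum_i\zeta_i1\{|f'(U_i)|>3s_j/4\}$. A binomial variable $N$ satisfies $E\exp(EN/2-N)\le1$. Therefore
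$$W_j=\max_{f'\in\mathcal N_j}\{EN(f')/2-N(f')\}_+$$
satisfies $Ee^{W_j}\le2|\mathcal N_j|$, and Jensen's inequality bounds $EW_j$.

If $f'$ is a net point for $f$, then
$$\{|f|>s_j\}\subset\{|f'|>3s_j/4\}\subset\{|f|>s_j/2\}.$$
It follows that
$$n\pi_0P(|f|>s_j)\le2\sum_i\zeta_i1\{|f(U_i)|>s_j/2\}+2W_j .$$
Multiply by $s_j^q$ and sum over the $j$ with $s_j<\|f\|_{L_\infty(P)}$.

(ii) Call $i$ *early* at level $j$ if $\Delta_i=1$ and $e_i\le s_j/2$. Given the covariates, these events are independent over $i$. By (C3) and (C4), each has probability at least $\delta P\{e\le\min(s_j/2,\tau)\}\ge cs_j$.

Let $F(f')=\{i:f'(U_i)>3s_j/4\}$. This set contains no early index with conditional probability at most $e^{-cs_j|F(f')|}$. Thus
$$W_j'=\max_{f'\in\mathcal N_j}cs_j|F(f')|\,1\{F(f')\text{ contains no early index}\}$$
satisfies $Ee^{W_j'}\le2|\mathcal N_j|$.

Now let $f=m_\theta-m_0$ with $\theta\in\mathcal S$, and let $f'$ be its net point. Every observed failure in $F(f')$ has $e_i\ge f(U_i)>s_j/2$, so none is early. Hence
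$$\#\{i:f(U_i)>s_j\}\le|F(f')|\le W_j'/(cs_j).$$
Multiply by $s_j^2$ and sum over the $j$ with $s_j<\max_if(U_i)$. ∎

### B.2 Proof of Lemma 2

No failure has $R<\mu$. For $\mu\le x\le y\le\mu+\tau$, independence of $e$ and $(U,C)$ gives
$$E[\Delta1\{x\le R\le y\}\mid U]=\int_x^yP(R\ge t\mid U)\lambda(t-\mu)\,dt. \tag{11}$$

Put $F=(R-h)_+\wedge h$ and $\xi=\Delta1\{h<R\le2h\}-\lambda(0)F$. By (11), the conditional mean $E(\xi\mid U)$ is

- $O(h^2)$ when $|\mu|\le h$;
- $O(h)$ when $h<|\mu|\le\tau/2$, an event of probability at most $P\mu^2/h^2\le\ell h$;
- $O(1)$ otherwise, an event of probability $O(\ell/n)$.

Hence $|E\xi|\lesssim\ell h^2$, and the same division into cases gives $E\xi^2\lesssim h$. Also $0\le F\le h$, and $EF\ge\delta h/2$ by (C4).

Since $\sqrt{h/n}=h^2$, Chebyshev's inequality gives $|n^{-1}\sum_i\xi_i|\lesssim\ell h^2$ and $n^{-1}\sum_iF_i\ge\delta h/4$ with high probability. Taking the ratio proves the claim, and truncation only reduces the error. ∎

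### B.3 Proof of Lemma 3

With $\nu=[\mu]_{c,\sigma}$, we have
$$\Psi-\nu=\Big\{\int_\nu^{c+\sigma}1\{R\ge t\}\,dt-\hat\lambda^{-1}\Delta1\{|R-c|\le\sigma\}\Big\}-(\nu-[R]_{c,\sigma})_+ .$$
The term in braces vanishes when $R<c-\sigma$. By (11), its mean given $U$ is
$$\int_\nu^{c+\sigma}P(R\ge t\mid U)\{1-\lambda(t-\mu)/\hat\lambda\}\,dt=O(\sigma\eta).$$

The last term is at most $2\sigma$, and it is nonzero only if $R<\mu$. It therefore vanishes when $C\ge m_0(U)$. In general, the event $c-\sigma\le R<\mu$ implies $m_0(U)-\eta\le C<m_0(U)$, which has conditional probability at most $M\eta$.

Next, $|\Psi-c|\le\sigma+M\Delta1\{|R-c|\le\sigma\}$, and $\Delta1\{|R-c|\le\sigma\}$ has conditional mean at most $2M\sigma$ by (11). Finally, $P(R\ge c-\sigma\mid U)\ge\delta$, so conditioning on this event costs at most a factor $1/\delta$. ∎

### B.4 Proof of Lemma 4

By Jackson's theorem, a function of bounded $\omega$-Hölder norm is within $O(r^{-\omega})$, uniformly, of a polynomial of degree below $r$ (DeVore and Lorentz, 1993, Chapter 7). Hence $b_j=\langle\beta_0-\tilde\beta,\phi_j\rangle$ satisfies $\sum_{j>r}b_j^2\lesssim r^{-2\omega}$. Summing over dyadic blocks gives $\sum_j(j\wedge n)^{2\omega}b_j^2\lesssim\ell$. Take $\vartheta$ to be the projection of
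$$\big(a_0-\tilde a,\ \alpha_0-\tilde\alpha,\ \{(j\wedge n)^\omega b_j\}_j\big)$$
onto the span of the $V_i$.

We next bound an effective dimension. Let $G=\sum_iw_iV_iV_i^\top$, where $w_i\ge0$, $\sum_iw_i\le x^{2\omega+1}$ and $1\le x\le n$. Put $r=\lceil x\rceil$. Each $V_i$ is within $Mr^{-\omega}$ of the span of the first $p+1+r$ coordinate vectors. Thus the eigenvalues of $G$ after the first $p+1+r$ sum to at most $M^2x$, and
$$\operatorname{tr}\{G(\mathrm{Id}+G)^{-1}\}\lesssim x. \tag{12}$$

Apply (12) with unit weights on a set of $j$ indices, noting that $S_0\succeq\mathrm{Id}+G$. The sum of $\|V_i\|_{S_0^{-1}}^2$ over that set is $O(j^{1/(2\omega+1)})$. So the $j$th largest value of $\|V_i\|_{S_0^{-1}}$ is $O(j^{-\omega/(2\omega+1)})$. The cubes are summable because $\omega>1$, which gives $\sum_i\sigma_{1i}^3\lesssim\ell^3$.

The widths do not involve the responses or the labels. They are nonincreasing in $t$, so $S_0\preceq S_1\preceq\cdots$. The inequality $\|V_i\|_{S_t^{-1}}\le\sigma_{ti}$ holds for $t=1$. If it holds for $t$, then
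$$\sigma_{t+1,i}\ge\min(\sigma_{ti},r_{ti})\ge\|V_i\|_{S_t^{-1}}\ge\|V_i\|_{S_{t+1}^{-1}} .$$

Finally, $\sigma_{ti}\ge k_t/n$, so $\sum_{i\in A}(\rho_t\sigma_{ti})^{-1}\le k_t^{2\omega+1}$. Applying (12) with these weights gives $\sum_Ar_{ti}^2/\sigma_{ti}\lesssim\ell^6k_t$. Put $x_t=k_t^{-1}\sum_A\sigma_{ti}$. From $\sigma_{t+1,i}\le\sigma_{ti}/\ell+r_{ti}$ and the Cauchy–Schwarz inequality,
$$x_{t+1}\le x_t+K\ell^4\sqrt{x_t},\qquad\text{so}\qquad\sqrt{x_{t+1}}\le\sqrt{x_t}+K\ell^4 .$$
Hölder's inequality gives $x_1\lesssim\ell$. Since $t^*\le\ell$, we conclude that $x_t\lesssim\ell^{10}$. ∎

### B.5 Proof of Lemma 5

Take an orthonormal wavelet with $\lceil\omega\rceil$ continuous derivatives and support in $[0,2^{r_0}]$ for some integer $r_0$ (Daubechies, 1992). At dilation $2^{r_0+1}k$, choose $2k$ translates $\varphi_{k1},\dots,\varphi_{k,2k}$ with nonoverlapping supports in $[0,1]$. These functions are orthonormal across all indices, and scaling gives
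$$\Big\|\sum_lx_l\varphi_{kl}\Big\|_{(\omega)}\lesssim k^{\omega+1/2}\max_l|x_l| .$$

By Kashin (1977), $\mathbb R^{2k}$ has a $k$-dimensional subspace on which $\|y\|_1\ge c\sqrt k\,|y|$, with an absolute constant $c>0$. Let the rows of $\Gamma$ be an orthonormal basis of this subspace. The support function of $\Gamma[-1,1]^{2k}$ is $v\mapsto\|\Gamma^\top v\|_1\ge c\sqrt k\,|v|$. Hence every $b\in\mathbb R^k$ can be written as $\Gamma x$ with $\max_l|x_l|\le|b|/(c\sqrt k)$. The functions $\psi_{kj}=\sum_l\Gamma_{jl}\varphi_{kl}$ and $\beta_b=\sum_lx_l\varphi_{kl}$ have the required properties. ∎
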